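\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,subcaption,tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pag}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Mod}{\mathtt{Mod}}
\newcommand{\Pa}{\mathtt{Pa}}
\newcommand{\An}{\mathtt{An}}
\newcommand{\Spo}{\mathtt{Sp}}
\newcommand{\In}{\mathtt{In}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\bow}{\Rightarrow}
\newcommand{\into}{\mathrel{*\!\!\rightarrow}}

\title{Causal Identification from Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
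\maketitle

\begin{abstract}
When no causal diagram is available, the standard route from observational data to a causal effect is to learn a partial ancestral graph (PAG) and run an identification algorithm on it. Both steps are known to be complete. We show that their composition is not: under the same assumptions, an open set of distributions can determine an effect that neither the PAG nor any other equality constraint determines. The extra information comes from Bell-type inequalities, and we characterize its reach for variables with sufficiently large finite domains. We first classify the maximal observational models in an arbitrary Markov equivalence class with latent variables. They all satisfy the same equalities, yet each contains distributions that none of the others can generate. We then give a graphical criterion, for arbitrary sets of treatments and outcomes, that is necessary and sufficient for an effect to be identified by a non-negligible set of distributions. The criterion yields a procedure that is always sound and is complete at almost every distribution. Deciding it is NP-complete, even for one treatment and one outcome.
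\end{abstract}

\section{INTRODUCTION}

A scientist who cannot experiment has to learn about interventions from the distribution of what is observed. Two bodies of theory address this task. The first takes a causal diagram as given and decides whether an effect $P_{\mb x}(\mb y)$ is a function of the observational distribution \citep{pearl00,tian02,shpitser06}. The second assumes faithfulness, meaning that the conditional independences in the data are those entailed by the unknown diagram. It recovers the Markov equivalence class of that diagram in the form of a \emph{partial ancestral graph}, or PAG \citep{spirtes01,zhang08}.

\citet{jaber18} connected the two theories. Their algorithm \textbf{IDP} computes effects from a PAG and goes beyond covariate adjustment \citep{perkovic18}. A later version is complete \citep{jaber19}, and it has been extended to conditional effects \citep{jaber22} and selection bias \citep{chen26}. Where it fails, one turns to bounds \citep{bellot24}. Completeness here means that, upon failure, no single formula is valid throughout the class. The scientist, however, holds one distribution, and some members of the class may be unable to generate it. The motivating question is therefore still open: \emph{which effects does a faithful distribution determine?}

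Consider the PAG in Fig.~\ref{fig:pag}, over five binary variables. It does not identify the effect of $X$ on $Y$, and does not even say whether $X$ causes $Y$. For $c\in\{0,1\}$ let
\begin{equation}\label{eq:s}
s_c=P(X{=}0,B{=}c,C{=}c\mid Z{=}0)+P(X{=}c,C{=}c\mid Z{=}1)-P(C{=}c).
\end{equation}
We will see that if $s_0$ and $s_1$ both exceed $1/4$, then every faithful causal model of the data satisfies
\begin{equation}\label{eq:adj}
P_x(y)=\sum_z P(y\mid x,z)P(z).
\end{equation}
The premise is a pair of strict inequalities, so it survives noise. The conclusion is an exact value.

\begin{figure}[t]
\centering
\newcommand{\five}{\node (z) at (1.6,1.3) {$Z$};\node (b) at (0,0) {$B$};
\node (x) at (1.6,0) {$X$};\node (y) at (3.2,0) {$Y$};\node (c) at (1.6,-1.3) {$C$};}
\begin{subfigure}{0.32\textwidth}\centering
\begin{tikzpicture}[>=Stealth]\five
\foreach \n in {b,x,y}{\draw[{Circle[open]}->] (z)--(\n);\draw[<->] (c)--(\n);}
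\draw[{Circle[open]}-{Circle[open]}] (b)--(x);
\draw[{Circle[open]}-{Circle[open]}] (x)--(y);
\end{tikzpicture}\caption{$\Pag$}\label{fig:pag}\end{subfigure}
\begin{subfigure}{0.32\textwidth}\centering
\begin{tikzpicture}[>=Stealth]\five
\foreach \n in {b,x,y}{\draw[->] (z)--(\n);\draw[<->,dashed] (c)--(\n);}
\draw[->] (x)--(b);\draw[->] (x)--(y);\draw[<->,dashed] (b) to[bend left=28] (x);
\end{tikzpicture}\caption{$\G_1$}\end{subfigure}
\begin{subfigure}{0.32\textwidth}\centering
\begin{tikzpicture}[>=Stealth]\five
\foreach \n in {b,x,y}{\draw[->] (z)--(\n);\draw[<->,dashed] (c)--(\n);}
\draw[->] (x)--(b);\draw[->] (x)--(y);\draw[<->,dashed] (x) to[bend left=28] (y);
\end{tikzpicture}\caption{$\G_2$}\end{subfigure}
\caption{A PAG and two of its diagrams that only inequalities can tell apart.}\label{fig:main}
\end{figure}

It is well known that latent variables impose constraints other than independences. There are Verma equalities \citep{richardson23}, which can be used to check identifying assumptions \citep{bhattacharya22}, and there are inequalities \citep{pearl95,fritz12}. The work closest to ours is that of \citet{ansanelli25}. They order diagrams by inclusion of their observational models, completely for three variables and partially for four, and find that this order is much finer than Markov equivalence. We determine the top of the order within every Markov equivalence class, on any number of variables, and show that the top is what governs identification. Our contributions are as follows.
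\begin{enumerate}
\item We show that a hedge, the obstacle to identification in a single diagram, is an obstacle at almost every distribution of that diagram (Thm.~\ref{th:hedge}).
\item We describe graphically the maximal models of a Markov equivalence class. They share all their equality constraints, and each can be singled out by data (Prop.~\ref{prop:same}, Thm.~\ref{th:sep}).
\item We characterize the effects that a distribution can identify (Thm.~\ref{th:main}), and show that recognizing them from the PAG is NP-complete (Thm.~\ref{th:np}).
\end{enumerate}

\section{PRELIMINARIES}

The set $\mb V$ consists of $n$ observed variables, each with a finite domain of at least two values. There is no feedback or selection bias. Disjoint sets $\mb X,\mb Y\subset\mb V$ are fixed, and \emph{the effect} is the table of all values $P_{\mb x}(\mb y)$.

\textbf{Diagrams and Models. }
A \emph{diagram} $\G$ has directed and bi-directed edges and no directed cycle. If both $W\to B$ and $W\bi B$ are present, they form a \emph{bow}, written $W\bow B$. We write $\Pa$ for parents, $\An$ for ancestors (a node is its own ancestor), and $\Spo[W]$ for $W$ together with its \emph{spouses}, the nodes joined to it by $\bi$. For sets we take unions. The subgraph induced by $\mb T$ is $\G_{\mb T}$, and its \emph{c-components} are its components under bi-directed edges.

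A structural causal model (SCM) \emph{on} $\G$ computes each node $N$ by a function $f_N$ of $\Pa(N)$ and of a set $\mb U_N$ of exogenous variables, which $N$ is said to \emph{read}. The exogenous variables are independent, and the readers of each form a bi-directed clique. Every DAG model with latent variables has this form \citep{evans16}. By merging, we may assume that there is one exogenous variable per maximal clique, read by all its members. Then $\Spo[W]\subseteq\Spo[B]$ implies $\mb U_W\subseteq\mb U_B$.

For an assignment $\mb v$, let $E_{\mb T}(\mb v)$ be the event that $f_N(\mb v_{\Pa(N)},\mb U_N)=\mb v_N$ for all $N\in\mb T$, and let $Q[\mb T](\mb v)$ be its probability. Then $P=Q[\mb V]$, and $Q[\mb T]$ factorizes over the c-components of $\G_{\mb T}$. Moreover,
\begin{equation}\label{eq:Q}
P_{\mb x}(\mb y)=\sum_{\mb d\setminus\mb y}Q[\mb D]\qquad\text{if }\ \mb Y\subseteq\mb D\subseteq\mb V\setminus\mb X\ \text{ and }\ \Pa(\mb D)\subseteq\mb D\cup\mb X .
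\end{equation}

The \emph{model} $\Mod(\G)$ is the set of distributions generated by SCMs on $\G$. Exogenous variables of a fixed finite size suffice \citep{rosset18}. Taking their laws and kernels $p_N(\mb v_N\mid\mb v_{\Pa(N)},\mb u_N)$ as parameters, $\Mod(\G)$ is a polynomial image of a product of simplices. It is therefore compact and semialgebraic. Parameters outside a proper algebraic subset give positive, faithful distributions \citep{meek95}. In particular, diagrams with the same model are Markov equivalent.

\textbf{Ancestral Graphs. }
A \emph{collider path} is a path whose inner nodes are all colliders. Two nodes are \emph{linked in} $\mb T$ if a collider path inside $\mb T$ joins them. A collider path between $A$ and $B$ inside $\An(\{A,B\})$ is \emph{inducing}. The maximal ancestral graph (MAG) of a diagram joins the pairs connected by an inducing path, by $A\to B$ if $A\in\An(B)$ and by $A\bi B$ if neither is an ancestor of the other. It has the same separations and ancestor relation as the diagram \citep{richardson02}. A PAG $\Pag$ shows the edge marks common to a class of Markov equivalent MAGs, with circles elsewhere. We write $[\Pag]$ for the diagrams whose MAG is in the class.

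Nodes joined by $\bi$ in $\Pag$ are \emph{definite spouses}. Following \citet{jaber18}, a \emph{dc-component} is a component of $\Pag$ under bi-directed edges, and a \emph{bucket} is a component under edges with two circles. We call a MAG of the class \emph{loyal} if its only bi-directed edges are those of $\Pag$. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item Diagrams with the same ancestor relation, and the same links in every set closed under ancestors, are Markov equivalent. This is the augmentation criterion of \citet{richardson03}. Markov equivalent MAGs have the same minimal collider paths \citep{zhao05}, and hence the same links in every set.
\item The directed edges of any MAG of the class are contained in a loyal MAG. Any two MAGs of the class are connected, within the class, by changes of a single edge mark \citep[Prop.~2 and Thm.~3]{zhang05}.
\item Edges of $\Pag$ inside a bucket have two circles. A node with an edge into one member of a bucket has an edge into every member, and either all or none of these edges are bi-directed. This follows from \citet[Lemma 3.3.1]{zhang06}; see also \citet[Lemma 5]{jaber18}.
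\end{enumerate}
By (F3), loyal MAGs agree on the edges between buckets and have no unshielded collider inside a bucket. The members of a bucket share their definite spouses and their parents outside it. Hence, if directed edges lead from bucket to bucket, starting at $\mb B$ and ending at another bucket $\mb B'$, then in every loyal MAG some node of $\mb B$ is an ancestor of all of $\mb B'$. A bucket is \emph{free} if its nodes have no definite spouse. Every other bucket lies inside one dc-component.

\textbf{Identification Given a Diagram. }
A \emph{hedge} is a pair of non-empty sets $\mb F'\subset\mb F$, each inducing a single c-component, such that $\mb F$ meets $\mb X$, every node of $\mb F\setminus\mb F'$ has a child in $\mb F$, and $\mb F'$ consists of ancestors of $\mb Y$ in $\G_{\mb V\setminus\mb X}$. If $\G$ has no hedge, Tian's algorithm returns a formula $\Phi_\G$ such that the effect equals $\Phi_\G(P)$ in every SCM on $\G$ with positive $P$. The presence of a hedge can be tested in polynomial time \citep{tian02,shpitser06}.

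\section{HEDGES AT A GIVEN DISTRIBUTION}

The classical completeness proofs turn a hedge into two models that share one specially designed distribution. We need two models that share a typical distribution. The argument below adapts the parity construction of \citet{shpitser06} into a perturbation, in the spirit of \citet{evans18}.

\begin{theorem}\label{th:hedge}
If $\G$ has a hedge, then $\Mod(\G)$ has a dense semialgebraic subset whose members are each generated by two SCMs on $\G$ with different effects. The rest of $\Mod(\G)$ has smaller dimension.
\end{theorem}

\begin{proof}
Let $\mb D$ be the set of ancestors of $\mb Y$ in $\G_{\mb V\setminus\mb X}$. Name two values of each variable $0$ and $1$, and put $\chi(0)=1$, $\chi(1)=-1$ and $\chi=0$ elsewhere. Let each node of $\mb D\setminus\mb Y$ choose a child in $\mb D$. For $N\in\mb D$ put $b_N=\chi(\mb v_N)\prod_L\chi(\mb v_L)$, where $L$ ranges over the nodes that chose $N$. Consider
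\[
\Delta(\mb x,\mb y)=\sum_{\mb d\setminus\mb y}\mathbb E_{\mb u}\Big[\prod_{N\in\mb F'}b_N\prod_{N\in\mb D\setminus\mb F'}p_N\Big].
\]
This table is polynomial in the parameters, and it is not identically zero. Indeed, let each $N\in\mb D\setminus\mb F'$ be the parity of the nodes that chose it. On binary assignments $\prod_{\mb D}b_N=\prod_{\mb Y}\chi(\mb v_Y)$, so $\sum_{\mb y}\Delta(\mb x,\mb y)\prod_{\mb Y}\chi(\mb v_Y)=2^{|\mb F'|}$.

Fix strictly positive parameters with $\Delta\neq0$. Let $t$ range over a symbol $*$ and the assignments $\mb s$ to $\mb F\setminus\mb F'$. Put $\mb F_*=\mb F'$ and $\mb F_{\mb s}=\mb F$. For each $t$, take a bi-directed spanning tree of $\mb F_t$ and put a fresh uniform random sign on each edge. Let $\sigma_{t,N}$ be the product of the signs at $N$. We replace $p_N$ by
\[
p_N+\sum_{t:\,N\in\mb F_t}\sigma_{t,N}\,a_{t,N},
\]
where the $a_{t,N}$ are small functions of the arguments of $p_N$ that sum to zero over $\mb v_N$. This is again an SCM on $\G$. Expand the product of the new kernels over $\mb T$ and average over the signs. A term survives only if, for every $t$, the nodes contributing $a_{t,N}$ form either the empty set or all of $\mb F_t$. All the sets $\mb F_t$ contain $\mb F'$, so at most one $t$ occurs. Thus $Q[\mb T]$ changes by exactly
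\begin{equation}\label{eq:change}
\sum_{t:\,\mb F_t\subseteq\mb T}\mathbb E_{\mb u}\Big[\prod_{N\in\mb F_t}a_{t,N}\prod_{N\in\mb T\setminus\mb F_t}p_N\Big].
\end{equation}

Assign each node of $\mb F\setminus\mb F'$ to one of its children in $\mb F$. Let $g_{\mb s,N}$ indicate that all nodes assigned to $N$ take their values in $\mb s$. Pick values $\mb s'_N\ne\mb s_N$ and, for small $\delta>0$, put
\[
a_{\mb s,N}=\begin{cases}\delta\, g_{\mb s,N}\,b_N,&N\in\mb F',\\
\delta\, g_{\mb s,N}\,p_N(\mb s_N\mid\mb v_{\Pa(N)},\mb u_N)\,\big(1[\mb v_N{=}\mb s_N]-1[\mb v_N{=}\mb s'_N]\big),&N\in\mb F\setminus\mb F'.\end{cases}
\]
Then $\sum_{\mb s}\prod_{\mb F}a_{\mb s,N}=\delta^{|\mb F|}\prod_{\mb F'}b_N\prod_{\mb F\setminus\mb F'}p_N$. Put $a_{*,N}=c_Nb_N$, with small constants whose product is $-\delta^{|\mb F|}$. For $\mb T=\mb V$ the terms of \eqref{eq:change} cancel, so $P$ is unchanged. For $\mb T=\mb D$ only $t=*$ contributes, because $\mb F$ meets $\mb X$. By \eqref{eq:Q}, the effect changes by $-\delta^{|\mb F|}\Delta\ne0$.

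The parameters we used form a dense semialgebraic set, and so their image is dense and semialgebraic in $\Mod(\G)$. The rest of $\Mod(\G)$ is the frontier of this image, which has smaller dimension \citep[Sec.~2.8]{bochnak98}.
\end{proof}

\section{MAXIMAL DIAGRAMS OF A PAG}

An SCM on a diagram is also an SCM on every supergraph. To survey the explanations of a distribution, it is thus enough to understand the largest diagrams in $[\Pag]$. Our starting point is a variant of the inducing path graph \citep{spirtes01}.

\begin{defn}[Maximal Diagram]
A diagram is \emph{closed over} a MAG $\M$ if it arises from $\M$ by turning some directed edges into bows, and
\begin{equation}\label{eq:closed}
W\bow B\quad\text{implies}\quad\Pa(W)\subseteq\Pa(B)\ \text{ and }\ \Spo[W]\subseteq\Spo[B].
\end{equation}
A \emph{completion} of $\Pag$ is a diagram closed over a loyal MAG. It is \emph{reduced} if every bow lies inside a dc-component. A \emph{maximal diagram} is a reduced completion that is not a proper subgraph of another one.
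\end{defn}

In a closed diagram, let $\langle B\rangle$ consist of $B$ and all $W$ with $W\bow B$. By \eqref{eq:closed}, this is the c-component of $B$ in $\G_{\An(B)}$. Its nodes have all their parents in $\Pa(B)$ and read only variables in $\mb U_B$.

\begin{lemma}\label{lem:comp}
(a) A diagram closed over $\M$ has the same links as $\M$ in every set, and so is Markov equivalent to $\M$. (b) Every diagram is a subgraph of one that is closed over its MAG. (c) Every diagram in $[\Pag]$ is a subgraph of a completion.
\end{lemma}

\begin{proof}
(a) Suppose that a shortest collider path between two nodes inside $\mb T$ uses the bi-directed edge of a bow $W\bow B$. If $W$ were an inner node, \eqref{eq:closed} would let us skip it. So $W$ is an endpoint, and we may use $W\to B$ instead. This gives a collider path of $\M$. Now apply (F1).

(b) Given an inducing path between $A$ and $B$, add an edge between them with the same end marks. If the path is out of $A$, then $A\in\An(B)$, so the edge is directed or bi-directed and the ancestor relation is unchanged. Links in sets closed under ancestors are unchanged too. To see this, substitute the path for the edge in a collider path and remove loops. We may likewise add $A\to B$ whenever $A\bi B$ and $A\in\An(B)$. When nothing more can be added, we have the MAG with some bows. Condition \eqref{eq:closed} holds because $L\into W\bi B$ is inducing when $W\bow B$.

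(c) By (b), assume that the diagram is closed over $\M$. Take a loyal $\M'$ containing the directed edges of $\M$, and add its other directed edges. Each is parallel to a bi-directed edge, so the links are unchanged. By (a) and (F1), the result has MAG $\M'$. Apply (b) again.
\end{proof}

Some edges have no observable consequences. The next two rules are versions of the edge-adding rule of \citet{henson14} and the face-splitting rules of \citet{evans16} and \citet{ansanelli25}. We also need to track interventional quantities.

\begin{lemma}\label{lem:rules}
(a) If $W\bi C$, $\Pa(W)\subseteq\Pa(C)$ and $\Spo[W]\subseteq\Spo[C]$, then adding or deleting $W\to C$ preserves the model.

(b) Let $\mb H$ be a bi-directed clique, disjoint from $\mb S$, that contains all spouses of $\mb S$ outside $\mb S$. Suppose $\mb S\cup\Pa(\mb S)\subseteq\Pa(B)$ for every $B\in\mb H$. Then any SCM can be replaced by one that uses no bi-directed edge between $\mb S$ and $\mb H$, and has the same $Q[\mb T]$ for every $\mb T$ that contains $\mb S$ or misses $\mb H$.
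\end{lemma}

\begin{proof}
(a) The node $C$ has all the inputs of $W$ and can recompute it.

(b) The exogenous variables $\mb U_{\mb S}$ are read only within $\mb S\cup\mb H$. For each assignment $\mb v$ to $\mb S\cup\Pa(\mb S)$, give $\mb H$ an independent copy of $\mb U_{\mb S}$ drawn conditionally on $E_{\mb S}(\mb v)$, or arbitrarily if that event is null. In place of the original, each node of $\mb H$ uses the copy selected by its parents. This preserves the law of the inputs of all other nodes given $E_{\mb S}(\mb v)$, and hence $Q[\mb T]$ for $\mb T\supseteq\mb S$. Equations outside $\mb H$ are untouched.
\end{proof}

The \emph{reduction} of a completion deletes its bi-directed edges between different dc-components. This preserves \eqref{eq:closed}, so the result is a reduced completion.

\begin{lemma}\label{lem:red}
In a completion, if a bow leads from a dc-component $\mb S$ to a node $B\notin\mb S$, then $\mb S\cup\Pa(\mb S)\subseteq\Pa(B)$. Every SCM on the completion can be replaced by one on its reduction with the same $P$. The replacement also preserves $Q[\mb T]$, provided that $\mb S\subseteq\mb T$ whenever a bow leads from a dc-component $\mb S$ to $\mb T\setminus\mb S$.
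\end{lemma}

\begin{proof}
Let $W\in\mb S$, $W\bow B\notin\mb S$, and let $W'$ be a definite spouse of $W$. By \eqref{eq:closed}, $W'\bi B$. This edge is not in $\Pag$, so it belongs to a bow. Since $W\notin\An(W')$, the bow is $W'\bow B$. By induction all of $\mb S$ has bows to $B$, and the first claim follows from \eqref{eq:closed}. By \eqref{eq:closed} again, the set $\mb H$ of all such $B$ is a bi-directed clique.

Process the dc-components in the order of their last nodes in a topological order. Bows between components point forward in this order. When $\mb S$ is reached, the bi-directed edges of bows entering it have been deleted, and those within $\mb H$ have not. So Lemma~\ref{lem:rules}(b) applies.
\end{proof}

The directions of certain edges are also unobservable.

\begin{defn}[Cell]
The \emph{cells} of a reduced completion partition $\mb V$ as follows. Each free bucket is a cell. Two nodes $W,B$ of any other bucket share a cell if $\Spo[W]=\Spo[B]$ and $\Pa(W)\cup\Spo[W]=\Pa(B)\cup\Spo[B]$. A \emph{reorientation} redirects directed edges inside cells, leaving no directed cycle or unshielded collider inside any cell.
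\end{defn}

\begin{lemma}\label{lem:cell}
The nodes of a cell have the same parents outside it. A cell can be reoriented so that any chosen node is its \emph{source}, that is, an ancestor of all its nodes. Any SCM on one reorientation can be replaced by an SCM on another with the same $Q[\mb T]$ for every union $\mb T$ of cells.
\end{lemma}

\begin{proof}
Let $W,B$ share a cell, and let $L\to W$ with $L$ outside it. If $L$ is in another bucket, then $L\to B$ by (F3). If $L$ is in the same bucket and $L\notin\Spo[W]$, then $L\to B$ by the definition of a cell. Otherwise $L\bow W$, and $L\bow B$ or $B\bow L$. In the last case \eqref{eq:closed} would put $L$ in the cell. This proves the first claim. It follows that the edges between cells form no cycle of cells, so reorientations are acyclic.

A non-free cell is a clique, and any ordering of it is allowed. Its nodes have the same outside parents and exogenous variables. Each can therefore solve the equations of the whole cell and output its own coordinate. This uses no directed edge inside the cell and preserves the cell's event $E(\mb v)$.

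A free cell is connected, and it is chordal because it has an acyclic orientation without unshielded colliders. Maximum cardinality search from the chosen node gives the required orientation. The cell has no bi-directed edges, so it contributes a separate factor to $Q[\mb T]$. Given the outside parents, this factor is a distribution Markov to the DAG inside the cell, and hence to every Markov equivalent DAG.
\end{proof}

\begin{proposition}\label{prop:same}
The model of every diagram in $[\Pag]$ is contained in that of a maximal diagram. The models of all completions have the same Zariski closure, that is, they satisfy the same polynomial equalities.
\end{proposition}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:comp}(c) and~\ref{lem:red}. For the second we use two published results. The Zariski closure of $\Mod(\G)$ is that of the nested Markov model of $\G$ \citep{evans18}. The nested model is unchanged by the maximal arid projection \citep{shpitser18}, which is defined as follows. The reachable closure of a set is what remains after repeatedly deleting outside nodes that share no c-component with a proper descendant. The projection has $W\to B$ if $W$ is a parent of a node in the reachable closure of $B$. It joins any other pair by $\bi$ if the reachable closure of the pair is a single c-component.

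Let $\G$ be closed over $\M$. The reachable closure of $B$ is $\langle B\rangle$, so the projection has the directed edges of $\M$. The reachable closure of a pair lies among its ancestors. It is a single c-component only if the pair is adjacent in $\M$, and it is one if the pair are spouses. So the projection is $\M$, and $\G$ and $\M$ give the same Zariski closure.

By (F2), it remains to compare equivalent MAGs that differ in one mark, say $W\to C$ in $\M$ and $W\bi C$ in $\M'$. By (F1) their union has MAG $\M$, so it lies in a diagram $\G$ closed over $\M$. Deleting $W\to C$ from $\G$ preserves the model by Lemma~\ref{lem:rules}(a). The result is closed over $\M'$, since \eqref{eq:closed} could only fail through a path $W\to K\to C$, which $\M'$ excludes.
\end{proof}

Let $d$ be the dimension of this common closure. We call a set of distributions \emph{negligible} if it lies in a semialgebraic set of dimension less than $d$, and use \emph{almost every} accordingly. A non-empty relatively open subset of the model of a completion is not negligible, because its preimage is Zariski dense in the parameter space.

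\section{SEPARATING MAXIMAL DIAGRAMS}

We now show that no further ambiguity exists: inequalities can separate a maximal diagram from everything except its reorientations. A single distribution must refute all rivals at once. The difficulty is that the randomness used to refute one rival could carry hidden messages that rescue another. We prevent this by building all tests from rare events.

Fix a maximal diagram $\G$. An ordered pair $(B,W)$ with a common definite spouse is \emph{tested} if $\G$ has either $W\bow B$, or $B\to W$ inside a bucket. A completion \emph{violates} the pair if it has $W\to B$ without $W\bi B$. The test will ask $W$ a question that a common spouse $C$ cannot hear. The next lemma finds a route for the question.

\begin{lemma}\label{lem:route}
For every tested pair $(B,W)$ there are a common definite spouse $C$ and a path
\[
A\into K_1\bi\cdots\bi K_r\bi Z_1\to\cdots\to Z_s=W\qquad(r\ge0,\ s\ge1)
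\]
in $\G$ that avoids $B$ and $C$. (For $r=0$ it starts with $A\into Z_1$.) They can be chosen so that, in every completion:
\begin{enumerate}[label=(\roman*)]
\item none of $Z_1,\dots,Z_s,B$ is an ancestor of $A$ or $C$;
\item if $r\geq1$, then every $K_i$ is a parent of $C$, and $C\notin\An(A)$;
\item either $A$ is not adjacent to $C$, or else $r=0$, $A$ is a child but not a spouse of $C$, and $A$ is not adjacent to $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the loyal MAG $\M$ underlying $\G$, with a topological order. Let $C$ be the last common spouse of $B$ and $W$. Let $Z_1$ be the first node of $\An(W)$ that is a spouse of $C$. Let $\mb K$ be the c-component of $Z_1$ in the subgraph induced by $\Pa(C)\cup\{Z_1\}$.

We claim that some $A\notin\Pa(C)\cup\Spo[C]$ has an edge into $\mb K$. Suppose not. A parent of $\mb K\setminus\{Z_1\}$ is a proper ancestor of $C$, so it is outside $\Spo[C]$. A parent of $Z_1$ is outside $\Spo[C]$ by the choice of $Z_1$. Hence $\Pa(\mb K)\subseteq\Pa(C)$. Also, every spouse of $\mb K$ lies in $\mb K\cup\Spo[C]$. Adding $K\bi C$ for all $K\in\mb K\setminus\{Z_1\}$ therefore gives a diagram closed over $\M$. By Lemma~\ref{lem:rules}(a) we can then add $Z_1\to C$ without leaving $[\Pag]$. This contradicts $Z_1\bi C$ in $\Pag$.

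Choose $A$ and a path to $Z_1$ through $\mb K$ with $r$ minimal. The node $A$ is not in the bucket of $Z_1$, since it is not a spouse of $C$. If $r\ge1$, it is not in the bucket of $K_1$ either, or (F3) would let us skip $K_1$. Append a directed path from $Z_1$ to $W$. By (F3), we may replace everything from the first $Z_i$ in the bucket of $W$ onwards by $W$ alone. Then $B$ is not on the path, and $Z_1$ is still a spouse of $C$.

For (ii), no $K_i$ is in the bucket of $C$. Otherwise (F3) would give $A$ an edge into $C$ (if $i=1$), or make $K_{i-1}$ a spouse of $C$ (if $i>1$). So every loyal MAG has $K_i\to C$ and $A\into K_1$. These edges also give $C\notin\An(A)$.

For (iii), suppose that $A$ is adjacent to $C$. Then $C\to A$, so $r=0$. As $C\notin\An(Z_1)$, we have $A\bi Z_1$. The edge $A\to W$ would give $C\in\An(W)$, and $W\to A$ would give $Z_1\in\An(A)$. Suppose $A\bi W$. If $B$ and $W$ share a bucket, then $A$ is a definite spouse of $B$ by (F3). If $W\bow B$ in $\G$, then $A\bi B$ in $\G$ by \eqref{eq:closed}. This edge is not part of a bow, since $C\notin\An(B)$ and $W\notin\An(A)$. Either way $A$ contradicts the choice of $C$. So $A$ is not adjacent to $W$. Since $W\bi C$, (F3) puts $A$ outside the bucket of $C$, and \eqref{eq:closed} excludes $C\bow A$ from every completion.

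For (i), suppose that it fails in some loyal MAG. Then directed edges lead from the bucket of $Z_1$ to that of $A$ or $C$. So some $Z$ in the bucket of $Z_1$ is an ancestor of $A$ or $C$. But $Z\bi C$, and if $A$ is adjacent to $C$ then also $Z\bi A$. In the remaining case, $A\into K_1\bi\cdots\bi Z\bi C$ would be an inducing path between non-adjacent nodes. This proves (i), which also shows that the $Z_i$ are distinct from $A$ and the $K_i$.
\end{proof}

\textbf{The Test Distribution. }
For each tested pair $t=(B,W)$, fix a route as in Lemma~\ref{lem:route}. Take independent bits $\tau,\xi_0,\dots,\xi_r$, separately for each $t$, that equal $1$ with probability $\varepsilon$. Each node computes a \emph{$t$-bit}:
\[
A:\ \xi_0,\qquad K_i:\ \xi_{i-1}\oplus\xi_i,\qquad Z_1,\dots,Z_{s-1}:\ \xi_r,\qquad W:\ \xi_r\tau,\qquad B,C:\ \tau .
\]
All other $t$-bits are $0$. A node outputs $0$ if all its bits vanish, the label $t$ if only its $t$-bit is set, and one extra value otherwise. This takes at most $n^2$ values.

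The bits $\xi_i$ are exogenous variables on the bi-directed edges of the route, with $\xi_0$ private to $A$ if the first edge is directed. The bit $\tau$ is read by the clique $\{B,C,W\}$ if $W\bow B$. Otherwise it is read by $\{B,C\}$ and passed along $B\to W$. Whenever a bit is passed along a directed edge, the child uses in its place the indicator that the parent's output is $t$. This defines an SCM on $\G$. Call its distribution $P^\varepsilon$.

The next proof uses a quantitative form of an idea of \citet{fritz12}: two nodes that agree must obtain their common value from a source that they share.

\begin{lemma}\label{lem:test}
For all small $\varepsilon>0$, no completion that violates a tested pair generates $P^\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that an SCM on a completion $\G'$ violating $t=(B,W)$ generates $P=P^\varepsilon$. Graphical notions and events now refer to this SCM. All estimates are as $\varepsilon\to0$ and are uniform over SCMs.

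Put $q=\varepsilon^{r+1}$. For $a,b\in\{0,1\}$, let $\mb v^{ab}$ be the output of the construction when $\xi_0=\dots=\xi_r=a$, $\tau=b$, and the bits of the other pairs vanish. Its non-zero entries equal $t$. It has none for $\mb v^{00}=\mb 0$. They are at $B,C$ for $\mb v^{01}$, at $A,Z_1,\dots,Z_{s-1}$ for $\mb v^{10}$, and at all these nodes and $W$ for $\mb v^{11}$. By construction,
\begin{gather}
P(\mb v^{ab})\ge(1-o(1))\,q^a\varepsilon^b,\label{eq:low}\\
P(B{=}t),\,P(C{=}t)\le\varepsilon,\qquad P(A{=}t,K_1{=}\cdots{=}K_r{=}0)\le q,\qquad P(A{=}t,C{=}t)\le\varepsilon^2.\label{eq:up}
\end{gather}

For a node $N$ write $F_N(\mb v)=E_{\langle N\rangle}(\mb v)$. This event contains $\{\mb V=\mb v\}$, is determined by $\mb U_N$, and depends on $\mb v$ only through $N$ and $\Pa(N)$. If $P(\mb v)>0$, the c-component factorization on $\An(N)$ gives $P(\mb v_N\mid\mb v_{\Pa(N)})=Q[\langle N\rangle]/Q[\langle N\rangle\setminus\{N\}]$. Hence
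\begin{equation}\label{eq:F}
\Pr F_N(\mb v)\le P(\mb v_N\mid\mb v_{\Pa(N)}).
\end{equation}

\emph{Step 1: the value of $C$ comes from a source that $W$ does not read.}
Let $\beta=F_B(\mb v^{01})$ and $\gamma=F_C(\mb v^{01})$. By Lemma~\ref{lem:route}, neither $A$ nor any $Z_i$ is a parent of $C$, so also $\gamma=F_C(\mb v^{11})$. By \eqref{eq:up} and \eqref{eq:F}, $\beta$ and $\gamma$ have probability at most $\varepsilon/P(\mb 0)=(1+o(1))\varepsilon$. Both contain $\{\mb V=\mb v^{01}\}$, so $\Pr(\gamma\setminus\beta)=o(\varepsilon)$. They are independent given $\mb U^*=\mb U_B\cap\mb U_C$. Let $\beta^*$ be the event $\Pr(\beta\mid\mb U^*)\ge1/2$. Then
\[
\Pr\beta^*\le2\Pr\beta=O(\varepsilon),\qquad\Pr(\gamma\setminus\beta^*)\le2\Pr(\gamma\setminus\beta)=o(\varepsilon).
\]
Since $W$ is not a spouse of $B$, it reads nothing in $\mb U^*$.

\emph{Step 2: the question comes from sources that $C$ does not read.}
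Let $\alpha=E_{\{W\}}(\mb v^{11})$. Neither $B$ nor $C$ is a parent of $W$, so $\alpha$ is disjoint from $\{\mb V=\mb v^{10}\}$. We construct an event $J\supseteq\{\mb V=\mb v^{11}\}$, determined by exogenous variables outside $\mb U_C$, such that
\begin{equation}\label{eq:J}
\Pr J=O(q),\qquad\Pr(J\cap\alpha)=o(q).
\end{equation}
By \eqref{eq:low}, any event that contains $\{\mb V=\mb v^{10}\}$ and has probability at most $q/P(\mb 0)$ satisfies \eqref{eq:J}.

Suppose $r\ge1$. Let $\mb T=\An(\{A,C\})$, let $\mb S$ be the c-component of $C$ in $\G'_{\mb T}$, and put $J=E_{\mb T\setminus\mb S}(\mb v^{10})$. This event does not involve $\mb U_C$. By Lemma~\ref{lem:route}, $\mb T$ contains every $K_i$ and none of $Z_1,\dots,Z_s,B$, and $C$ has no child in $\mb T$. Thus $J=E_{\mb T\setminus\mb S}(\mb v^{11})$ as well. On $\mb T$, the assignment $\mb v^{10}$ vanishes except at $A$. Also $A\notin\mb S\cup\Pa(\mb S)$, as there is no inducing path between $A$ and $C$. Therefore
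\[
q\ge P(\mb v^{10}_{\mb T})=\Pr J\cdot Q[\mb S](\mb 0)\ge\Pr J\cdot P(\mb 0),
\]
which gives \eqref{eq:J}.

Suppose $r=0$, so that $q=\varepsilon$. Put $J=F_A(\mb v^{11})$ and $J_0=F_A(\mb v^{10})$. They do not involve $\mb U_C$, since $A$ is not a spouse of $C$. By \eqref{eq:F} and Lemma~\ref{lem:route}(i), $\Pr J_0\le q/P(\mb 0)$, so $J_0$ satisfies \eqref{eq:J}. If $A$ is not adjacent to $C$, then $J=J_0$. Otherwise $A$ is a child of $C$ and is not adjacent to $W$, so $\alpha$ is independent of $J_0$ and of $J$. From $\Pr(J_0\cap\alpha)=o(q)$ and $\Pr J_0\ge(1-o(1))q$ we get $\Pr\alpha=o(1)$. The assignments $\mb v^{11}$ and $\mb v^{01}$ agree on $\Pa(A)$, so \eqref{eq:up} and \eqref{eq:F} give $\Pr J\le\varepsilon^2/P(\mb v^{01})=O(q)$. Again \eqref{eq:J} holds.

\emph{Step 3: contradiction.}
The event $\beta^*$ is independent of $J\cap\alpha$. The event $\gamma\setminus\beta^*$ is determined by $\mb U_C$, and so is independent of $J$. Hence
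\[
P(\mb v^{11})\le\Pr(J\cap\alpha\cap\gamma)\le\Pr(J\cap\alpha)\Pr\beta^*+\Pr J\,\Pr(\gamma\setminus\beta^*)=o(q\varepsilon),
\]
contrary to \eqref{eq:low}.
\end{proof}

\begin{theorem}\label{th:sep}
Suppose that every domain has at least $n^2$ values. For every maximal diagram $\G$ there is $P\in\Mod(\G)$ such that every reduced completion generating $P$ is a reorientation of $\G$. Consequently, the maximal members of $\{\Mod(\G):\G\in[\Pag]\}$ correspond one-to-one to the maximal diagrams up to reorientation.
\end{theorem}

\begin{proof}
Take $P=P^\varepsilon$ with $\varepsilon$ small, and let a reduced completion $\G'$ generate it. By Lemma~\ref{lem:test}, $\G'$ violates no tested pair. In particular, if $B\to W$ in $\G$ lies inside a non-free bucket, then $\G'$ has $B\to W$ or $B\bi W$.

We claim that $W\bi B$ is in $\G'$ for every bow $W\bow B$ of $\G$. Use induction on the length of a shortest bi-directed path from $W$ to $B$ in $\Pag$. If it is two, then $(B,W)$ is tested, and so is $(W,B)$ if the nodes share a bucket. Hence $\G'$ cannot join them by a directed edge alone. If the length is greater, let $W'$ follow $W$ on the path. As in the proof of Lemma~\ref{lem:red}, $W'\bow B$ in $\G$. By induction, $W'\bi B$ in $\G'$. These two nodes are in different buckets, since $W$ is a definite spouse of only one of them. So $W'\bow B$ in $\G'$, and \eqref{eq:closed} gives the claim.

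Let $\G^+$ be $\G$ with the bi-directed edges of $\G'$ added. Consider a collider path of $\G^+$. If it has an inner node in a free bucket, then it consists of two directed edges and lies in $\G$. Otherwise, by the two preceding paragraphs, its nodes also form a collider path in $\G'$. But $\G$ and $\G'$ have the same links, by Lemma~\ref{lem:comp}(a) and (F1). So $\G^+$ has the links and ancestors of $\G$, and belongs to $[\Pag]$. Its bi-directed edges lie inside dc-components, so by Lemma~\ref{lem:comp}(c) it is a subgraph of a reduced completion. Maximality gives $\G^+=\G$.

Thus $\G$ and $\G'$ have the same bi-directed edges. Outside free buckets they differ only in the direction of bows. Each node there has the same $\Spo[\cdot]$ and the same $\Pa(\cdot)\cup\Spo[\cdot]$ in both diagrams. For a reversed bow, \eqref{eq:closed} applied in both diagrams shows that its endpoints share a cell. So $\G'$ is a reorientation of $\G$. The last statement follows from Prop.~\ref{prop:same} and Lemma~\ref{lem:cell}.
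\end{proof}

\section{IDENTIFICATION FROM THE DISTRIBUTION}

Let $\R$ be the set of positive distributions that are generated by, and faithful to, some diagram in $[\Pag]$. For $P\in\R$, the faithful explanations of $P$ are exactly the SCMs on diagrams of $[\Pag]$ that generate it. The following notion thus depends on $P$ alone.

\begin{defn}
A distribution $P\in\R$ \emph{identifies} the effect if all its faithful explanations have the same effect.
\end{defn}

For a maximal diagram $\G$, let $\mb D$ be the set of nodes from which $\mb Y$ can be reached by a walk that avoids $\mb X$, where each step follows a directed edge forwards or follows any edge inside a cell. Let $\In(\mb S)$ be the set of nodes that have, in $\Pag$, an edge with an arrowhead at a node of $\mb S$.

\begin{defn}[Decisive Diagram]
A maximal diagram $\G$ is \emph{decisive} for the effect if:
\begin{enumerate}[label=(D\arabic*)]
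\item no cell meets both $\mb X$ and $\mb D$;
\item no bow leads from $\mb X$ to $\mb D$;
\item there is no dc-component $\mb S$ meeting $\mb X$ and node $B\in\mb D$ with $\mb S\cup\In(\mb S)\subseteq\In(B)$;
\item $\G$ has no hedge.
\end{enumerate}
\end{defn}

These conditions can be checked in polynomial time. The first three exclude hedges that the unobservable changes of Lemmas~\ref{lem:rules} and~\ref{lem:cell} could create. Cells are connected, so under (D1) the set $\mb D$ is a union of cells.

\begin{lemma}\label{lem:bad}
If a maximal diagram is not decisive, then some diagram with the same model has a hedge.
\end{lemma}

\begin{proof}
This is clear if (D4) fails. In the other cases we produce a bow $X\bow B$, with $X\in\mb X$ and a directed path from $B$ to $\mb Y$ avoiding $\mb X$. Then $\{B\}\subset\{X,B\}$ is a hedge.

Take a walk witnessing that a node is in $\mb D$, and keep only its last node in each cell. By Lemma~\ref{lem:cell}, these nodes form a directed path to $\mb Y$ in every reorientation. Call the first of them an \emph{exit} of its cell.

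If (D1) fails at a cell, take a shortest path $X,B,\dots$ inside the cell from $\mb X$ to an exit. Make $X$ the source. The path is chordless and starts out of $X$, so it is directed. If the cell is not free, then $X\bow B$. If it is free, add $X\bi B$. This preserves the model by Lemma~\ref{lem:rules}(b), with $\mb S=\{X\}$ and $\mb H=\{B\}$.

Now let (D1) hold, and let (D2) or (D3) fail at $B\in\mb D$. Make $B$ the source of its cell, so that it has a directed path to $\mb Y$ avoiding $\mb X$. For (D2) we are done. For (D3), note that $B\notin\mb S$, so the nodes of $\mb S$ are parents of $B$. The other nodes of $\In(\mb S)$ are then ancestors of $B$, and so are parents too. If $\mb S$ is a single node of a free bucket, make it the source of that bucket, which by (D1) is not the cell of $B$. In all cases $\mb S\cup\Pa(\mb S)=\mb S\cup\In(\mb S)\subseteq\Pa(B)$. By Lemma~\ref{lem:rules}(b), adding bi-directed edges from $\mb S$ to $B$ preserves the model.
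\end{proof}

\begin{lemma}\label{lem:good}
Let $\G$ be decisive, and let $\G'$ be a completion whose reduction is a subgraph of a reorientation of $\G$. Every SCM on $\G'$ with a positive distribution $P$ has effect $\Phi_\G(P)$.
\end{lemma}

\begin{proof}
In both diagrams $\Pa(\mb D)\subseteq\mb D\cup\mb X$. Suppose that a bow of $\G'$ leads from a dc-component $\mb S$ to $B\in\mb D\setminus\mb S$. By Lemma~\ref{lem:red}, $\mb S\cup\In(\mb S)\subseteq\Pa(B)$ in $\G'$.

Assume that $\mb S$ meets $\mb X$. If $\mb S$ met the bucket of $B$, that bucket would be free and $\mb S$ would be a single treatment, contrary to (D1). So the nodes of $\mb S$ are parents of the whole bucket, and by acyclicity $\In(\mb S)$ misses the bucket too. Parents of $B$ in other buckets belong to $\In(B)$, and this contradicts (D3). Hence $\mb S$ misses $\mb X$, and so $\mb S\subseteq\mb D$.

Lemmas~\ref{lem:red} and~\ref{lem:cell} now give an SCM on $\G$ with the same $P$ and $Q[\mb D]$. It has the same effect by \eqref{eq:Q}, and this effect is $\Phi_\G(P)$ by (D4).
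\end{proof}

We can now state the main result. Say that $\G$ is \emph{compatible} with $P$ if $P\in\Mod(\G)$.

\begin{theorem}\label{th:main}
Let $\Pag$ be any PAG, and let $\mb X,\mb Y$ be disjoint sets of nodes.
\begin{enumerate}[label=(\alph*)]
\item For any finite domains, $P\in\R$ identifies the effect if all maximal diagrams compatible with $P$ are decisive and give the same $\Phi_\G(P)$. For almost every $P\in\R$, this condition is also necessary.
\item If every domain has at least $n^2$ values, the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item the distributions that identify the effect form a non-negligible set;
\item they contain a non-empty relatively open subset of $\R$;
\item some maximal diagram of $\Pag$ is decisive.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Any faithful explanation of $P$ is an SCM on a completion, by Lemma~\ref{lem:comp}(c). The reduction of this completion lies in a maximal diagram $\G$, which is compatible with $P$ by Lemma~\ref{lem:red}. If $\G$ is decisive, the effect is $\Phi_\G(P)$ by Lemma~\ref{lem:good}. This proves sufficiency.

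Conversely, each compatible decisive diagram supplies an explanation with effect $\Phi_\G(P)$, so these values must agree. Let $\G$ be maximal and not decisive. The diagram from Lemma~\ref{lem:bad} has the same model, and so belongs to $[\Pag]$. By Thm.~\ref{th:hedge}, the members of $\Mod(\G)\cap\R$ that identify the effect form a negligible set. There are finitely many such $\G$.

(b) Part (a) gives (1)$\Rightarrow$(3). Positivity and faithfulness are open conditions within the model of a maximal diagram. So (2)$\Rightarrow$(1) follows from Prop.~\ref{prop:same} and the remark after it.

For (3)$\Rightarrow$(2), let $\G$ be decisive, and take $P$ from Thm.~\ref{th:sep}. Models are compact. So some neighborhood $O$ of $P$ misses the model of every reduced completion other than the reorientations of $\G$. Positive faithful distributions are dense in $\Mod(\G)$, so $O\cap\R\ne\emptyset$. Any faithful explanation of $P'\in O\cap\R$ is an SCM on a completion whose reduction generates $P'$. That reduction is a reorientation of $\G$. By Lemma~\ref{lem:good}, the effect is $\Phi_\G(P')$.
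\end{proof}

Part (a) describes a procedure. Learn the PAG, list its maximal diagrams, and keep the compatible ones. Return their common value if they are all decisive and agree, and fail otherwise. The procedure is sound on all of $\R$ and complete almost everywhere. Compatibility is decidable by quantifier elimination, although we make no claim of efficiency.

\subsection{ILLUSTRATIVE EXAMPLE}

In Fig.~\ref{fig:pag}, the dc-components are $\{Z\}$ and $\{B,X,Y,C\}$. The loyal MAGs orient the bucket $\{B,X,Y\}$ without a collider. Since $B$ and $Y$ are not adjacent, \eqref{eq:closed} allows a bow on only one of its two edges. Up to reorientation, the maximal diagrams are $\G_1$ and $\G_2$. In $\G_1$, the only cell with two nodes is $\{B,X\}$, and $\mb D=\{Y,Z\}$. This diagram is decisive, and $\Phi_{\G_1}$ is \eqref{eq:adj}. In $\G_2$, the cell $\{X,Y\}$ violates (D1).

Binary variables suffice to exclude $\G_2$. Take an SCM on $\G_2$. Let $X'$ be the value of $X$ when $Z=1$, and let $B'$ be the value of $B$ when $Z=X=0$. These are independent, since $X$ and $B$ read no common variable. The triple $(X',B',C)$ is independent of $Z$. By \eqref{eq:s},
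\[
s_c\le\Pr(B'{=}c,C{=}c)+\Pr(X'{=}c,C{=}c)-\Pr(C{=}c)\le\Pr(B'{=}c)\Pr(X'{=}c).
\]
The product of the right-hand sides over $c=0,1$ is at most $1/16$. Thus $\G_2$ implies $\min(s_0,s_1)\le1/4$. By Thm.~\ref{th:main}(a), every $P\in\R$ that violates this inequality identifies the effect as \eqref{eq:adj}.

Violations are not delicate. On $\G_1$, let $Z$ be a fair bit, and let $C$ be a fair bit read by $B$ and $X$. Let $B$ and $X$ be copies of $C$ and of $ZC$, with independent errors of rate $\eta$. Then $s_0=s_1=((1-\eta)^2-\eta)/2$, which exceeds $1/4$ for $\eta\le0.17$. There are positive faithful distributions in $\Mod(\G_1)$ arbitrarily close to this one.

\subsection{COMPUTATIONAL COMPLEXITY}

In the example, the data rule out an unconfounded edge $X\to B$, and faithfulness then forbids confounding between $X$ and $Y$. Choosing which bows to certify is in general a hard problem.

\begin{theorem}\label{th:np}
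Deciding whether a PAG has a decisive maximal diagram is NP-complete, even when $|\mb X|=|\mb Y|=1$.
\end{theorem}

\begin{proof}
The PAG of a MAG is computable in polynomial time by the rules of \citet{zhang08}. We can therefore check that a guessed $\G$ is a reduced completion and satisfies (D1)--(D4). A larger reduced completion has the same directed edges. To check maximality, try each further bow inside a dc-component, and keep adding the bi-directed edges that \eqref{eq:closed} demands. The diagram is maximal exactly when no trial ends in a reduced completion. So the problem is in NP.

For hardness, take a CNF formula. Create a set $\mb N$ with a node for each literal and each clause, and further nodes $Z,X,C,Y$. Include the following edges:
\begin{itemize}
\item $Z\to X\bi C$, and $Z\to N$, $X\to N$, $C\bi N$ for each $N\in\mb N$;
\item $\bi$ between any two literals that are not complementary;
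\item $\bi$ between each clause and each literal that does not occur in it;
\item $\to$ from each clause to $Y$;
\item $I_N\to N$ for each $N\in\mb N\cup\{C\}$, where $I_N$ is a new node.
\end{itemize}
This graph is ancestral. No collider path with an inner node ends at $Y$. The only possible collider that is a proper ancestor of a node other than $Y$ is $X$, and $Z\to X\bi C$ is not inducing. So the graph is a MAG. Each arrowhead belongs to an unshielded collider, except those at $Y$, which are forced by the non-colliders $I_N\to N\to Y$. Hence it is the only loyal MAG of its class, and all buckets are singletons.

The only non-trivial dc-component is $\mb N\cup\{X,C\}$, and the directed edges inside it are $X\to N$. A set of bows satisfies \eqref{eq:closed} exactly when their heads form a bi-directed clique. So maximal diagrams correspond to maximal cliques in $\mb N$. The set $\mb D$ consists of $Y$, $Z$, the clauses and their nodes $I_N$. Conditions (D1) and (D3) always hold. Condition (D2) says that the clique contains no clause. In that case the ancestors of $Y$ carry no bi-directed edge among them, so (D4) holds as well. Finally, a clique of literals is maximal exactly when it contains one literal of each variable and a literal of each clause. Such cliques are the satisfying assignments.
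\end{proof}

\subsection{COMPARISON TO EXISTING METHODS}

If the complete version of \textbf{IDP} succeeds, every $P\in\R$ identifies the effect. If it fails, some diagram of the class has a hedge \citep{jaber19}, and hence so does a completion. By Thm.~\ref{th:hedge} and Prop.~\ref{prop:same}, a non-negligible set of distributions then fails to identify the effect. Theorem~\ref{th:main} divides these failures in two. Without a decisive diagram, almost no distribution identifies the effect. With one, and with large enough domains, an open set of distributions does.

Verma constraints cannot produce this gain. By Prop.~\ref{prop:same}, the completion with a hedge entails exactly the same equalities as the decisive diagram, so no equality constraint can refute it in favor of that diagram. On the other hand, there is a simple condition under which \textbf{IDP} loses almost nothing.

\begin{corollary}
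Suppose that no treatment has a bi-directed edge in $\Pag$. Then either one formula gives the effect throughout $[\Pag]$, or almost no distribution identifies it.
\end{corollary}

\begin{proof}
By Thm.~\ref{th:main}(a), we may assume that some $\G$ is decisive. The treatments lie in free buckets, so (D2) and (D4) hold in every maximal diagram. A bucket meets $\mb D$ exactly when it contains a node of $\mb Y$, or a node outside $\mb X$ that is a parent of another bucket meeting $\mb D$. So the buckets meeting $\mb D$ do not depend on the diagram, and neither do (D1) and (D3). Thus all maximal diagrams are decisive.

As in the proofs of Thm.~\ref{th:main}(a) and Lemma~\ref{lem:good}, any SCM of the class can be moved to a maximal diagram without changing $P$ or the effect. By Lemma~\ref{lem:cell}, we can then orient the free buckets as in $\G$. The treatments now have no spouses and have their parents from $\G$. For positive $P$, the effect is therefore the $\mb Y$-margin of $P(\mb v)/\prod_{X\in\mb X}P(\mb v_X\mid\mb v_{\Pa(X)})$, with parents taken in $\G$.
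\end{proof}

\section{CONCLUSION}

We asked which causal effects follow from an observational distribution and faithfulness alone. The answer is governed by the maximal diagrams of the Markov equivalence class, which agree on all equalities and are separated by inequalities. This gave an exact graphical criterion for when data can identify an effect, including effects on which the complete PAG algorithm fails.

Two limits should be noted. Our general construction uses up to $n^2$ values per variable, and we do not know whether binary variables always suffice. Also, necessity in Thm.~\ref{th:main}(a) is proved only outside a negligible set. It says nothing about distributions that satisfy Verma constraints beyond those of the whole class, where further effects may be identified.

\end{document}
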